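# Noise of Infinite Variance Can Make On-Line Monotone Estimation Converge Uniformly in the Number of Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadaki & Powell (2003) proved that their DOME algorithm converges almost surely on a fixed number of cells, given finite variances and Robbins–Monro stepsizes. We ask whether the convergence can be uniform in the number of cells. We consider bounded means, uniform sampling and i.i.d. symmetric noise with tails of order $t^{-q}$, $q>1$, and we measure the average absolute error. We prove that a nonincreasing Robbins–Monro sequence giving uniform convergence exists if and only if $q=2$. In particular, there are stepsizes for which uniform convergence fails with Gaussian noise, or with no noise, and holds once noise of infinite variance is added to the observations. For $q>2$, uniform convergence is recovered by giving up square summability. For $q<2$, no deterministic stepsize sequence works, and reaching a small fixed error on $S$ cells takes order $S^{q/(q-1)}$ iterations in the worst case.

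---

The Discrete On-line Monotone Estimation (DOME) algorithm of Papadaki & Powell (2003) was motivated by the monotone value functions of batch service queues. It keeps one estimate for each of $S$ ordered cells. At each iteration it averages a new observation into one estimate, and then copies the result onto every cell that violates monotonicity. One observation can therefore move many estimates, and one may hope that the number of iterations needed does not grow with $S$. The convergence theorem of Papadaki and Powell does not address this. It fixes $S$, assumes finite variances and the stepsize conditions of Robbins & Monro (1951), and is proved by showing that the copying eventually stops.

Related convergence theorems are due to Topaloglu & Powell (2003) for the leveling algorithm, to Powell, Ruszczyński & Topaloglu (2004) for Euclidean projections, and to Kunnumkal & Topaloglu (2010) for max-norm projections. Jiang & Powell (2015) extend the DOME update to partially ordered dynamic programs with bounded observations. These theorems also concern a fixed finite domain.

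We ask when the convergence is uniform in $S$. Suppose that the means are bounded, the cells are sampled uniformly, the stepsizes are deterministic, and the noise is i.i.d. and symmetric with tails of order $t^{-q}$. Student's distribution with $q$ degrees of freedom is an example. We obtain the following answer.

| Tail index | Some nonincreasing Robbins–Monro sequence works | Some stepsize sequence works |
|---|---|---|
| $1<q<2$ | no | no |
| $q=2$ | **yes** | yes |
| $q>2$ | no | yes |

With light tails, nonincreasing square summable stepsizes cannot carry the estimates far enough on a fine grid. With very heavy tails, any stepsizes that carry them far enough also let single outliers overwrite a large part of the table. At $q=2$ the noise creates flat stretches on logarithmically many scales, and the cells of a flat stretch share their observations. We show that this strengthens the pull towards the means by an unbounded factor, while the damage done by the noise stays summable.

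The closest probabilistic work concerns last passage percolation. A version of DOME that pushes in one direction only resembles Hammersley's process (Hammersley 1972, Aldous & Diaconis 1995). Hambly & Martin (2007) study last passage times for tail index below two. Ganguly, Ginsburg & Nam (2024) prove superlinear growth at index two, and Baslingker, Spivak & Virág (2026) find the exact condition for linear growth. Our lower bounds use Hammersley's count of monotone subsequences and the level-set decomposition of Martin (2002). The superlinear growth suggested looking at $q=2$. It does not imply our convergence theorem, because DOME pushes in both directions and last passage times only bound its movement from above.

The main contribution is the convergence theorem at $q=2$, together with the lower bounds showing that this index is exceptional. Section 1 contains the definitions, and section 2 the algorithm and a comparison principle. We prove uniform convergence in section 3 and the lower bounds in section 4. Section 5 concludes.

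## 1 Definitions

An *instance* consists of a number of cells $S\ge1$ and means
$$-1\le\mu_1\le\dots\le\mu_S\le1 .$$
Our convergence results allow ties, and our lower bounds hold for strictly increasing means as well.

**Assumptions**

1. At iteration $k$ we sample the cell $j_k=\lceil SU_k\rceil$, where $U_1,U_2,\dots$ are independent and uniform on $(0,1]$.
2. We observe $W_k=\mu_{j_k}+\xi_k$. The $\xi_k$ are independent copies of a symmetric random variable $\xi$, and they are independent of the $U_k$.
3. The stepsizes $\alpha_k\in[0,1]$ are deterministic.

The noise has *tail index* $q>1$ if, for some $K\ge1$,
$$K^{-1}t^{-q}\le P(|\xi|>t)\le Kt^{-q}\qquad(t\ge1).\tag{1}$$
The upper bound then holds for all $t>0$. A *Robbins–Monro sequence* satisfies
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty .$$

Let $x_i^k$ be the estimate of $\mu_i$ after $k$ iterations, and put
$$e_k=\frac1S\sum_{i=1}^S|x_i^k-\mu_i| .$$
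Fix the noise distribution and the stepsizes. We say that DOME *converges uniformly* if, for every $\delta>0$,
$$\lim_{n\to\infty}\ \sup_{S,\mu}\ P\Big(\sup_{k\ge n}e_k>\delta\Big)=0.\tag{2}$$
This implies almost sure convergence in every cell of every instance. We say that DOME is *uniformly consistent* if $\sup_{S,\mu}P(e_k>\delta)\to0$ for every $\delta>0$. Our negative results exclude even this weaker property.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the noise distribution and on other parameters where indicated. They never depend on the instance, the current estimates or the current stepsize.

## 2 The algorithm and a comparison principle

**DOME algorithm (Papadaki & Powell 2003)**

**Step 1** Set $x_i^0=0$ for all $i$, and set $k=1$.

**Step 2** Compute $z=(1-\alpha_k)x_{j_k}^{k-1}+\alpha_kW_k$ and set
$$x_i^k=\begin{cases}x_i^{k-1}\wedge z& i<j_k,\\ z& i=j_k,\\ x_i^{k-1}\vee z& i>j_k.\end{cases}\tag{3}$$

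**Step 3** Increase $k$ by one and return to Step 2.

The vector $x^k$ is always nondecreasing. Since the noise is symmetric, the reflection $x_i\mapsto-x_{S+1-i}$ turns one instance into another. It therefore suffices to bound errors from above.

A *flat process* follows (3) with all means equal to zero, starting from a constant vector. We allow it to skip iterations: each iteration is carried out independently with a probability $\theta$, called the *rate*.

**Lemma 2.1** *Let $S'\le S$ and $m\ge\mu_{S'}$. Let $y$ be a flat process on the cells $1,\dots,S'$ that uses the same $j_k$ and $\xi_k$ as $x$ and skips the iterations with $j_k>S'$. If $x_i\le m+y_i$ for all $i\le S'$ at some iteration, then this holds at all later iterations.*

**Proof:** The update (3) is nondecreasing in the old estimates and in the observation. It also commutes with adding the same constant to both. This covers the case $j_k\le S'$. If $j_k>S'$, then $x_1,\dots,x_{S'}$ cannot increase. *Q.E.D.*

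The lemma is a variant of Proposition 1 of Papadaki & Powell (2003). It applies equally when $x$ is itself a flat process.

Let $1/\delta$ be a positive integer. For each level $m\in\{-1,-1+\delta,\dots,1\}$, let $y^{(m)}$ be the flat process of lemma 2.1 on the cells $\{i:\mu_i\le m\}$, started at $-m$. There are at most $3/\delta$ of these *level processes*, and all start at a value at most $1$. If $m$ is the least level with $m\ge\mu_i$, then at every iteration
$$x_i-\mu_i\le\delta+y_i^{(m)}.\tag{4}$$

## 3 Uniform convergence

Section 3.1 collects three inequalities. Section 3.2 outlines the argument, and section 3.3 carries it out. In the one-step estimates, $x$ is any nondecreasing vector of length $S$, and $x'$ is the result of one update with zero means and stepsize $\alpha\in(0,1]$.

### 3.1 Technical results

Define the convex function $\psi$ and the Lyapunov function $V$ by
$$\psi(0)=0,\qquad\psi'(t)=(t^+\wedge1)^3,\qquad V(x)=\frac1S\sum_i\psi(x_i).$$
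Thus $\psi(t)$ equals $0$ for $t\le0$, equals $t^4/4$ on $[0,1]$, and equals $t-3/4$ for $t\ge1$. For $a\le b$ and real $t$, put
$$g=b-a,\qquad A=(t-g-\alpha a)^+,\qquad B=(t-g+\alpha b)^+,$$
$$T(a,b,t)=\psi(b+A)-\psi(b)+\psi(a-B)-\psi(a).$$

**Lemma 3.1** *For symmetric integrable noise,*
$$EV(x')-V(x)=\frac1{S^2}\sum_{j\le i}E\,T(x_j,x_i,\alpha\xi).\tag{5}$$
*If $a<0$, then $T\le\psi(t)$. If $a\ge0$, then $T=T_1-T_2$, where*
$$T_1\le t\,[\psi'(a+t)-\psi'(a-t)]\,1_{\{t>g\}},\qquad T_2=\psi(a-A)-\psi(a-B)\ge0.\tag{6}$$
*In all cases $T\le6\min(t^2,|t|)$.*

**Proof:** Let $j<i$, $a=x_j$, $b=x_i$ and $t=\alpha\xi$. Sampling $j$ with noise $\xi$ raises cell $i$ by $A$. Sampling $i$ with noise $-\xi$ lowers cell $j$ by $B$. For $j=i$ the same two expressions account for the upward and downward moves of the sampled cell. Symmetry of the noise gives (5).

If $a<0$, then $\psi(a-B)=\psi(a)=0$. Also, $A>0$ implies $b+A=(1-\alpha)a+t\le t$. Hence $T\le\psi(t)$.

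If $a\ge0$, then $A\le(t-g)^+\le B$, and
$$T_1=T+T_2=\int_0^A[\psi'(b+s)-\psi'(a-s)]\,ds .$$
This vanishes unless $t>g$. In that case $A\le t$ and all the arguments lie in $[a-t,a+t]$, which proves (6). The last assertion follows from $0\le\psi'\le1$ and $0\le\psi''\le3$. *Q.E.D.*

For the rest of section 3 the noise has tail index $q\ge2$. In particular $P(|\xi|>t)\le Kt^{-2}$ for all $t>0$.

Call $[p\alpha,(p+1)\alpha)$ *bin* $p$, and let $\nu_p$ be the proportion of cells whose estimates lie in it. Define
$$w_p=\min\{(p+1)\alpha,1\},\qquad D_\alpha(x)=\sum_{p\ge0}\nu_p^2w_p^4,\qquad R(\alpha)=E\min(|\alpha\xi|^3,|\alpha\xi|).$$
Integrating the tail bound gives
$$R(\alpha)\le C\alpha^{\min(q,5/2)}.\tag{7}$$

**Lemma 3.2** *There are constants $c_1,C_1>0$ such that*
$$EV(x')-V(x)\le-c_1\alpha D_\alpha(x)+C_1R(\alpha).$$

**Proof:** We estimate (5), writing $t=\alpha\xi$. The pairs with $a<0$ contribute at most $E\psi(\alpha\xi)\le R(\alpha)$.

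*The terms $T_1$.* Let $a$ lie in bin $p\ge0$, and fix $\gamma\in(0,1)$. If $t>1$, then $T_1\le t$. If $0<t\le1$, then $\psi''\le3(w_p+t)^2$ on $[a-t,a+t]$, so
$$T_1\le12(w_p^2t^2+t^4)1_{\{t>g\}}\le12w_p^2t^2\,1_{\{g<t\le\gamma w_p^2\}}+12(1+\gamma^{-1})t^3.\tag{8}$$
The last term and the case $t>1$ contribute at most $C\gamma^{-1}R(\alpha)$ in total.

If $b$ lies in bin $p'$, then $g<t$ implies $0\le p'-p<\xi+1$. For given $\xi>0$ this allows at most $\xi+2$ values of $p'-p$. We use $\nu_p\nu_{p'}\le(\nu_p^2+\nu_{p'}^2)/2$, and the fact that $w_p^2\,1_{\{t\le\gamma w_p^2\}}$ is nondecreasing in $p$. The first term on the right of (8) then contributes at most
$$12\alpha^2\sum_{p\ge0}\nu_p^2w_p^2\;E\big[\xi^2(\xi+2);\ 0<\xi\le\gamma w_p^2/\alpha\big].$$
For every $L>0$ we have $E[\xi^2(\xi+2);\,0<\xi\le L]\le(3K+2E|\xi|)L$. The contribution is therefore at most $C\gamma\alpha D_\alpha(x)$, with $C$ independent of $\gamma$.

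*The terms $T_2$.* Fix $\ell$ with $P(1\le\xi\le\ell)>0$. Suppose that $a$ and $b$ lie in the same bin $p\ge2\ell+2$ and that $1\le\xi\le\ell$. Put $s=a\wedge1$, so that $s\ge w_p/2$. Since $t\ge g$, we have $B-A\ge\alpha s$. Moreover $a-A-\alpha s\ge a-(\ell+1)\alpha\ge a/2$. Hence
$$T_2\ge\alpha s\,\psi'(a/2)\ge\alpha s^4/8\ge\alpha w_p^4/128 .$$
Bin $p$ contains at least $S^2\nu_p^2/2$ pairs $j\le i$. The bins $p<2\ell+2$ contribute at most $C\alpha^5$ to $\alpha D_\alpha(x)$, and $R(\alpha)\ge\alpha^3P(|\xi|\ge1)$. Thus the terms $T_2$ subtract at least $c\alpha D_\alpha(x)-CR(\alpha)$.

Choosing $\gamma$ small enough completes the proof. *Q.E.D.*

Let $G(t)=E(\xi-t)^+$. This function is nonincreasing, and $G(t)\le K/t$ for $t>0$. When $q=2$, the mean push between two cells whose estimates differ by $g\gg\alpha$ is therefore of order $\alpha^2/g$, as in the repulsion of Dyson (1962). We control the cancellation between upward and downward pushes by the following form of Hilbert's inequality, with its classical Fourier proof.

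**Lemma 3.3** *Let $\kappa(l)=\operatorname{sgn}(l)G(|l|)$ for integers $l$, with $\kappa(0)=0$. Then $\|\kappa*f\|_2\le C\|f\|_2$ for every finitely supported sequence $f$.*

**Proof:** By Parseval's identity it suffices to bound the partial sums of $\sum_{l\ge1}G(l)\sin(l\omega)$ uniformly for $0<\omega\le\pi$. The terms with $l\le1/\omega$ contribute at most $\sum_{l\le1/\omega}(K/l)\,l\omega\le K$. Sums of $\sin(l\omega)$ over consecutive integers are at most $\pi/\omega$ in absolute value. By summation by parts, the other terms contribute at most $(\pi/\omega)G(1/\omega)\le\pi K$. *Q.E.D.*

### 3.2 Sketch of the proof

**Step 1** Suppose that a fixed proportion of the cells of a flat process stays in a bounded range above zero. By lemma 3.2, $V$ decreases at a rate proportional to $\alpha Q$, up to a summable error. Here $Q$ is the probability that two random cells lie in a common bin of that range. The elementary bound $Q\ge c\alpha$ is not enough when $\sum\alpha_k^2<\infty$.

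**Step 2** Proposition 1 shows that the *mean* displacement of these cells has $L^1$ norm $O(\alpha Q)$.

**Step 3** Proposition 2 uses a bounded convex functional that rewards flat stretches. For $q=2$, unless $Q$ is already large, the noise raises this functional by order $\alpha^2\sqrt{\log(1/\alpha)}$ per iteration. By convexity, only the mean displacement can offset the gain. Hence $Q$ is at least of order $\alpha\sqrt{\log(1/\alpha)}$ on average over time.

**Step 4** Proposition 3 deduces that a flat process comes down to zero and stays there. Theorem 1 follows by comparison.

### 3.3 Proof of uniform convergence

We identify $x$ with the step function $x(u)=x_{\lceil Su\rceil}$ on $(0,1]$. Fix an interval $I=[u_0,u_1]\subset(0,1)$ of length $\eta$, and numbers $0<\varepsilon<1\le M$. Constants may now depend on $\eta$, $\varepsilon$ and $M$. We call $x$ *elevated* if
$$\varepsilon\le x(u_0)\le x(u_1)\le M .$$
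Let $f_p$ be the proportion of cells whose estimates lie both in bin $p$ and in $[\varepsilon/2,\,2M+2]$. Put $Q_\alpha(x)=\sum_pf_p^2$. Then
$$Q_\alpha(x)\le(2/\varepsilon)^4D_\alpha(x).\tag{9}$$
If $x$ is elevated, its values on $I$ occupy at most $M/\alpha+2$ bins. The Cauchy–Schwarz inequality then gives
$$Q_\alpha(x)\ge c\alpha.\tag{10}$$

**Proposition 1** *If $x$ is elevated and $\alpha\le1/2$, then*
$$\int_I|Ex'(u)-x(u)|\,du\le C\alpha Q_\alpha(x).$$

**Proof:** Let $x_i\in[\varepsilon,M]$ lie in bin $p$. By (3) and symmetry,
$$Ex_i'-x_i=\frac\alpha S\sum_{j\le i}G\Big(\frac{x_i-(1-\alpha)x_j}\alpha\Big)-\frac\alpha S\sum_{j\ge i}G\Big(\frac{(1-\alpha)x_j-x_i}\alpha\Big).$$
If $x_j\notin[\varepsilon/2,2M+2]$, the argument of $G$ is at least $\varepsilon/(2\alpha)$. Such cells contribute $O(\alpha^2)$ in total.

Otherwise let $x_j$ lie in bin $p'$. The argument of $G$ differs from $|p-p'|$ by at most $L=2M+3$. If $p'\ne p$, the term has the sign of $p-p'$. Replacing the signed value of $G$ by $\kappa(p-p')$ then causes an error of at most $L\,P(\xi>|p-p'|-L)$. If $p'=p$, the error is at most $2G(-L)$. These error bounds form a summable sequence $\beta(p-p')$ that depends only on $M$ and the noise. Consequently
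$$|Ex_i'-x_i|\le\alpha|(\kappa*f)_p|+\alpha(\beta*f)_p+C\alpha^2 .$$
The points of $I$ with values in bin $p$ have measure at most $f_p$. By Cauchy–Schwarz, lemma 3.3 and Young's inequality, the integral is at most $C\alpha\|f\|_2^2+C\alpha^2$. Now use (10). *Q.E.D.*

Let $\mathcal H$ be the set of nonnegative 1-Lipschitz functions on $I$ that vanish at both endpoints. For $\lambda>0$ define
$$\Phi_\lambda(x)=\max_{h\in\mathcal H}\Big\{\lambda\int_Ih\,du-\int_Ih\,dx\Big\},$$
where $dx$ is the nonnegative measure formed by the jumps of $x$. The maximum exists because $\mathcal H$ is compact in the uniform norm. Since $0\le\int_Ih\,du\le1$,
$$0\le\Phi_\lambda\le\lambda,\qquad|\Phi_\lambda-\Phi_{\lambda'}|\le|\lambda-\lambda'|.\tag{11}$$

**Proposition 2** *Let $q=2$. There is $\alpha_0\in(0,1/e)$, depending only on the noise, $\eta$, $\varepsilon$ and $M$, with the following property. If $\alpha\le\alpha_0$, $\lambda=(\log(1/\alpha))^{-1/2}$ and $x$ is elevated, then*
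$$E\Phi_\lambda(x')-\Phi_\lambda(x)\ge c\,\frac{\alpha^2}\lambda-C\alpha Q_\alpha(x).\tag{12}$$

**Proof:** Let $h$ be a maximizer for $x$. For $v\in I$, let $\rho(v)$ be the distance from $v$ to the nearest jump of $x'$ or endpoint of $I$. The function $h\vee\rho$ belongs to $\mathcal H$ and agrees with $h$ at every jump of $x'$. Using it as a test function for $x'$ and integrating by parts, we get
$$\Phi_\lambda(x')\ge\Phi_\lambda(x)+\lambda\int_I(\rho-h)^+du+\int_I\frac{dh}{du}\,(x'-x)\,du .$$
The function $h$ does not depend on the new sample, and $|dh/du|\le1$. Proposition 1 therefore gives
$$E\Phi_\lambda(x')-\Phi_\lambda(x)\ge\lambda\int_IE(\rho-h)^+du-C\alpha Q_\alpha(x).\tag{13}$$
Let $F=\{v\in I:h(v)>\alpha/\lambda\}$. There are two cases.

*Case (a): $|F|\ge\eta/8$.* Let $J$ be a component of the open set $\{h>0\}$. Replacing $h$ on $J$ by $(h-s)^+$, with $s>0$, gives another member of $\mathcal H$. By optimality,
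$$\int_J(h\wedge s)\,dx\le\lambda\int_J(h\wedge s)\,du .$$
Divide by $s$ and let $s\downarrow0$. This shows that $x$ increases by at most $\lambda|J|$ within $J$. If $J$ meets $F$, then $|J|\ge2\alpha/\lambda$. The values of $x$ on $J$ then occupy at most $\lambda|J|/\alpha+2\le2\lambda|J|/\alpha$ bins.

Let $\ell\ge\eta/8$ be the total length of the components that meet $F$. Their values occupy at most $2\lambda\ell/\alpha$ bins, so Cauchy–Schwarz gives
$$Q_\alpha(x)\ge\frac{\ell^2}{2\lambda\ell/\alpha}\ge\frac{\eta\alpha}{16\lambda}.$$
Inequality (12) now follows from (13) by dropping the integral and increasing $C$ by one.

*Case (b): $|F|<\eta/8$.* Fix $m\in[\alpha/\lambda,\eta/8]$. For $v$ in the middle half of $I$, put
$$\Delta(v)=x(v+m)-x(v-2m).$$
The integral of $\Delta$ over the middle half is at most $3mM$. Hence $\Delta>24mM/\eta$ on a set of measure at most $\eta/8$. This leaves a set of points $v$, of measure at least $\eta/4$, with $v\notin F$ and $\Delta(v)\le24mM/\eta$.

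Take such a point $v$, and suppose that the new sample satisfies
$$U\in[v-2m,\,v-m],\qquad\alpha\xi\ge25mM/\eta .$$
Since $\alpha\le m$, the updated value satisfies
$$z\ge x(v-2m)-\alpha M+\alpha\xi\ge x(v+m).$$
Thus $x'=z$ throughout $[v-m,v+m]$, and $\rho(v)\ge m$. The lower bound in (1) yields
$$P(\rho(v)\ge m)\ge m\cdot c(\alpha/m)^2=c\alpha^2/m .$$
By Fubini's theorem,
$$\int_IE(\rho-h)^+du\ge\int_{\alpha/\lambda}^{\eta/8}\int_{I\setminus F}P(\rho(v)\ge m)\,dv\,dm\ge c\alpha^2\log\frac{\eta\lambda}{8\alpha}.$$
For small $\alpha$ the logarithm is at least $\frac12\log(1/\alpha)=1/(2\lambda^2)$. Substituting into (13) proves (12). *Q.E.D.*

We now impose one of the following hypotheses.

**(A)** The tail index is $2$, the stepsizes $\alpha_k\in(0,1)$ are nonincreasing, and
$$\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k^2\sqrt{\log(1/\alpha_k)}=\infty .$$

**(B)** The tail index exceeds $2$, and $\alpha_k=(k+1)^{-1/2}$.

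By (7), in either case $r_n=C_1\sum_{k>n}R(\alpha_k)$ is finite and tends to zero. Let $y$ be a flat process of rate $\theta$. Its expected increments are those of a full update multiplied by $\theta$. As in Robbins & Siegmund (1971), lemma 3.2 makes $V(y^k)+r_k$ a nonnegative supermartingale. If the process starts at iteration $n$ from the constant $b$, the maximal inequality gives
$$P\Big(\sup_{k\ge n}V(y^k)\ge v\Big)\le\frac{\psi(b)+r_n}v.\tag{14}$$
If it starts at iteration $0$ from $b\le1$, then summing lemma 3.2 and using (9) gives
$$\theta\sum_{k\ge1}\alpha_k\,EQ_{\alpha_k}(y^{k-1})\le C(1+r_0).\tag{15}$$

**Proposition 3** *Assume (A) or (B), and let $0<\delta<1$. There is $N$ such that the following holds for every flat process, on any number of cells, with rate $\theta\ge\delta$ and initial value at most $1$. With probability at least $1-\delta$, at every iteration $k\ge N$ the proportion of cells with $y_i^k>\delta$ is at most $\delta$.*

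**Proof:** Put $\eta=\delta/3$ and $I=[1-2\eta,1-\eta]$. Choose $M$ large, then $\varepsilon$ small, and then $n$ large, so that
$$\frac{1+r_0}{\eta\psi(M)}\le\frac\delta3,\qquad\frac{\psi(\varepsilon)+r_n}{\eta\psi(\delta)}\le\frac\delta3 .$$
Under (A) we also require $\alpha_n\le\alpha_0$. If $y(1-\eta)>M$, then $V(y)\ge\eta\psi(M)$. By (14), the probability that this ever happens is at most $\delta/3$.

Let $\tau$ be the first $k\ge n$ at which $y^k$ is not elevated. Under (A), put $\lambda_k=(\log(1/\alpha_k))^{-1/2}$. This sequence is nonincreasing, so (11) gives
$$\sum_{k=n+1}^{\tau\wedge N}\big[\Phi_{\lambda_k}(y^k)-\Phi_{\lambda_k}(y^{k-1})\big]\le\lambda_{n+1}\le1 .$$
For $k>n$, the event $\{\tau\ge k\}$ is determined before iteration $k$, and on it $y^{k-1}$ is elevated. Taking expectations and applying (12) and (15), we obtain
$$c\,\theta\,P(\tau\ge N)\sum_{k=n+1}^N\alpha_k^2\sqrt{\log(1/\alpha_k)}\le1+C(1+r_0).$$
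Under (B), inequalities (10) and (15) give the same bound without the square root. In both cases the sum diverges. We can therefore choose $N$, independently of the process, so that $P(\tau\ge N)\le\delta/3$.

Outside these two exceptional events, $\tau<N$ and $y^\tau(1-2\eta)<\varepsilon$. If $y$ has $S$ cells, its first $\lceil(1-2\eta)S\rceil$ cells are then below $\varepsilon$. By lemma 2.1 they are dominated from then on by a flat process started from $\varepsilon$ at iteration $\tau$. Apply (14) to that process, conditionally on the history up to $\tau$. Except with probability $\delta/3$, its Lyapunov function stays below $\eta\psi(\delta)$ forever, so the proportion of its cells above $\delta$ stays below $\eta$. The cells we omitted form a proportion at most $2\eta$. *Q.E.D.*

**Theorem 1** *Under Assumptions 1–3 and either (A) or (B), DOME converges uniformly. In particular, for noise of tail index $2$ it converges uniformly with the decreasing Robbins–Monro sequence*
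$$\alpha_k=(k+2)^{-1/2}\big(\log(k+2)\big)^{-3/4}.\tag{16}$$

**Proof:** Let $1/\delta\ge2$ be an integer. Apply proposition 3, with $\delta^2$ in place of $\delta$, to each level process that has at least $\delta^2S$ cells. Its rate is at least $\delta^2$. Each of the other level processes has fewer than $\delta^2S$ cells altogether. By (4) and reflection, there is $N$, independent of the instance, such that with probability at least $1-6\delta$,
$$\#\{i:|x_i^k-\mu_i|>2\delta\}\le6\delta S\qquad\text{for all }k\ge N.$$
Since $\delta$ is arbitrary, (2) holds when the error of each cell is truncated at any fixed height.

To remove the truncation, fix $\delta>0$ and choose $n$ with $r_n\le\delta^2$. Choose $H\ge1$ so that $1+\max_{k\le n}|\xi_k|\le H$ with probability at least $1-\delta$. On this event $|x_i^n|\le H$ for all $i$, since every estimate lies in the convex hull of zero and the observations. Lemma 2.1 then bounds $x-H$ by a flat process started from zero at iteration $n$. We use $(t-1)^+\le\psi(t)$, inequality (14) and reflection. With probability at least $1-3\delta$,
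$$\frac1S\sum_i(|x_i^k|-H-1)^+\le2\delta\qquad\text{for all }k\ge n.$$
In that case $e_k\le2\delta+S^{-1}\sum_i\min(|x_i^k-\mu_i|,H+2)$, which proves (2).

For the sequence (16), the two series in (A) are comparable to $\sum k^{-1}(\log k)^{-3/2}$ and $\sum(k\log k)^{-1}$. The first converges and the second diverges. *Q.E.D.*

## 4 Lower bounds

We first limit how far the estimates can travel. Put $\zeta_t=|\xi_t|+4$. Let $L(s,k)$ be the maximum of $\sum_{t\in\Gamma}\alpha_t\zeta_t$ over the sets $\Gamma\subset\{s+1,\dots,k\}$ along which $j_t$ is nonincreasing or nondecreasing.

**Lemma 4.1** *Let $|b|\le3$. If $x_i^s\ge b$ for all $i\ge i_0$, then $x_i^k\ge b-L(s,k)$ for all $i\ge i_0$ and $k\ge s$. Likewise, if $x_i^s\le b$ for all $i\le i_0$, then $x_i^k\le b+L(s,k)$ for all $i\le i_0$ and $k\ge s$.*

**Proof:** Let $L_k(i)$ be the same maximum over the sets along which $j_t$ is nonincreasing and at least $i$. We show by induction that $x_i^k\ge b-L_k(i)$ for $i\ge i_0$. Iteration $k$ can lower cell $i$ only if $j_k\ge i$, and only to the value $z$. In that case
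$$z\ge(1-\alpha_k)\big(b-L_{k-1}(j_k)\big)+\alpha_kW_k\ge b-L_{k-1}(j_k)-\alpha_k\zeta_k\ge b-L_k(i).$$
The second assertion follows by reflection. *Q.E.D.*

### 4.1 Tails heavier than index two

**Lemma 4.2** *Let the tail index be $q\in(1,2)$. There is $C_2$ such that, whenever $s\le k\le S^{q/(q-1)}$,*
$$EL(s,k)\le C_2\Big(\sum_{t=s+1}^k\alpha_t^q\Big)^{1/q}.$$

**Proof:** The probability that $n\ge1$ independent uniform cells contain a monotone subsequence of length $l$ is at most
$$2\binom nl\binom{S+l-1}lS^{-l}\le2\Big[e^2n\Big(\frac1{l^2}+\frac1{lS}\Big)\Big]^l .$$
This is at most $2^{1-l}$ for $l\ge20(\sqrt n+n/S)$. The longest such subsequence therefore has expected length at most $C(\sqrt n+n/S)$.

Put $a=(\sum_{t=s+1}^k\alpha_t^q)^{1/q}$. Let $N(y)$ count the $t\in(s,k]$ with $\alpha_t\zeta_t>y$, and put $\Lambda(y)=EN(y)\le C(a/y)^q$. Write each weight as $\int_0^\infty1_{\{\alpha_t\zeta_t>y\}}dy$. The cells are independent of the weights, and $E\sqrt N\le\min(\Lambda,\sqrt\Lambda)$. Thus
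$$EL(s,k)\le C\int_0^\infty\Big(\min\{\Lambda(y),\sqrt{\Lambda(y)}\}+\frac{\Lambda(y)}S\Big)dy\le Ca+\frac CS\sum_{t=s+1}^k\alpha_t .$$
The last step uses $1<q<2$. By Hölder's inequality the final sum is at most $k^{1-1/q}a\le Sa$. *Q.E.D.*

**Theorem 2** *Let Assumptions 1–3 hold, with tail index $q\in(1,2)$.*

*(i) There is $c>0$, depending only on the noise, such that for every stepsize sequence and every instance with means in $[-1,-1/2]$,*
$$P(e_k\ge1/4)\ge c\qquad\text{for all }k\le S^{q/(q-1)}.$$
*Hence no stepsize sequence makes DOME uniformly consistent.*

*(ii) For every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that the constant stepsize $c_\epsilon S^{-1/(q-1)}$ gives $Ee_k\le\epsilon$ for every instance with $S$ cells and all $k\ge C_\epsilon S^{q/(q-1)}$.*

**Proof:** (i) Put $a_0=1/(8C_2)$.

*Case (a): $\sum_{t\le k}\alpha_t^q\le a_0^q$.* By lemma 4.2 and Markov's inequality, $L(0,k)\le1/4$ with probability at least $1/2$. Lemma 4.1 then keeps every estimate at or above $-1/4$, so $e_k\ge1/4$.

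*Case (b): $\sum_{t\le k}\alpha_t^q>a_0^q$.* Let $s$ be the largest index with $\sum_{t=s}^k\alpha_t^q>a_0^q$. Call iteration $t$ *bad* if the following all hold:

- $U_t\in(1/3,2/3]$;
- $\alpha_t|\xi_t|\ge3$;
- $\xi_t$ has the sign of $(1-\alpha_t)x_{j_t}^{t-1}+\alpha_t\mu_{j_t}$, with zero counted as positive.

Given the past, iteration $t$ is bad with probability at least $c\alpha_t^q$. So there is a first bad iteration $\tau$ in $[s,k]$ with probability at least $1-\exp(-ca_0^q)$.

At that iteration $|z|\ge3$. Afterwards, either all cells $i\ge j_\tau$ are at least $3$, or all cells $i\le j_\tau$ are at most $-3$. Each of these groups has at least $S/3$ cells. By the choice of $s$, we have $\sum_{t=\tau+1}^k\alpha_t^q\le a_0^q$. Conditionally on the history up to $\tau$, it follows that $L(\tau,k)\le1/4$ with probability at least $1/2$. By lemma 4.1, every cell of the group then has error greater than $1$ at iteration $k$. Hence $e_k\ge1/3$.

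(ii) Let the stepsize be a constant $\alpha$. For a level process $y$, put $\tilde V_k=S^{-1}\sum_i\psi(y_i^k)$, where $S$ is the number of cells in the full instance. By lemma 3.1, the pairs of distinct cells contribute at most
$$6E\min(|\alpha\xi|^2,|\alpha\xi|)\le C\alpha^q$$
to its expected increment. For the sampled cell we use $\psi(b+t)\le\psi(b)+t\psi'(b)+\min(2t^2,|t|)$. Together with convexity and $E\xi=0$, this gives
$$E\psi\big((1-\alpha)b+\alpha\xi\big)\le(1-\alpha)\psi(b)+C\alpha^q .$$
Therefore $E\tilde V_k\le(1-\alpha/S)E\tilde V_{k-1}+C\alpha^q$, and so $E\tilde V_k\le e^{-\alpha k/S}+CS\alpha^{q-1}$.

Since $t\le\delta+\delta^{-3}\psi(t)$, inequality (4) and reflection yield
$$Ee_k\le4\delta+6\delta^{-4}\big(e^{-\alpha k/S}+CS\alpha^{q-1}\big).$$
Choose $\delta$ small, then $c_\epsilon$ small, and then $C_\epsilon$ large. *Q.E.D.*

By comparison, separate sample means in each cell reach any fixed expected error in $O(S)$ iterations, by the law of large numbers in $L^1$.

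### 4.2 Tails lighter than index two

Here we need only an upper bound on the tails:
$$P(|\xi|>t)\le Kt^{-q}\quad\text{for all }t>0,\text{ with some }q>2.\tag{17}$$
This includes Gaussian noise and $\xi=0$. Let $L_n^*$ be the supremum of $\sum_{t\in\Gamma}\alpha_t\zeta_t$ over the finite sets $\Gamma$ of iterations after $n$ along which $U_t$ is monotone.

**Lemma 4.3** *If (17) holds and the stepsizes are nonincreasing and square summable, then $E(L_n^*)^2\to0$.*

**Proof:** Fix an integer $j\ge1$. Given $n$ independent uniform points and an interval $J\subset[0,1]$, let $\ell(J)$ be the length of the longest monotone subsequence lying in $J$. Then
$$P(\ell(J)\ge l)\le2\binom nl\frac{|J|^l}{l!}\le2^{1-l}\qquad\text{for }l\ge4\sqrt{n|J|}.$$
Hence $(\ell(J)-4\sqrt{n|J|})^+$ has second moment at most an absolute constant. Every interval $J$ is contained in one with endpoints in $j^{-2}\mathbb Z$ and length at most $|J|+2j^{-2}$. There are at most $j^4$ intervals of this kind. It follows that
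$$E\sup_J\frac{\ell(J)^2}{|J|+j^{-2}}\le C\big(n+j^6\,1_{\{n\ge1\}}\big).\tag{18}$$

Let $Y_j(J)$ be the maximum of $\sum_{t\in\Gamma}\zeta_t$ over the sets $\Gamma\subset[2^j,2^{j+1})$ along which $U_t$ is monotone and lies in $J$. Put
$$X_j=\sup_J\frac{Y_j(J)}{\sqrt{2^j(|J|+j^{-2})}},\qquad\Lambda(y)=2^jP(\zeta_1>y).$$
Apply (18) to the points of this block with $\zeta_t>y$, and integrate over $y$ using Minkowski's inequality. By (17),
$$\|X_j\|_2\le C2^{-j/2}\int_0^\infty\Big(\sqrt{\Lambda(y)}+j^3\sqrt{\Lambda(y)\wedge1}\Big)dy\le C+Cj^32^{j(1/q-1/2)}\le C .$$

The parts of a monotone sequence in different dyadic blocks lie in intervals $J_j$ with $\sum_j|J_j|\le1$. Thus $\sum_j(|J_j|+j^{-2})\le3$. For $n=2^{j_0}-1$ with $j_0\ge1$, Cauchy–Schwarz gives
$$(L_n^*)^2\le3\sum_{j\ge j_0}2^j\alpha_{2^j}^2X_j^2 .$$
The series $\sum_j2^j\alpha_{2^j}^2$ converges by Cauchy's condensation test. Since $L_n^*$ is nonincreasing in $n$, the lemma follows. *Q.E.D.*

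**Theorem 3** *Let Assumptions 1–3 and (17) hold, and let the stepsizes be nonincreasing and square summable. Then DOME is not uniformly consistent.*

**Proof:** Take any means in $[-1,-1/2]$. Choose $n$ with $P(L_n^*\le1/4)\ge1/2$. With probability $2^{-n}$, and independently of $L_n^*$, all of $U_1,\dots,U_n$ are at most $1/2$. No cell $i>\lceil S/2\rceil$ has then been lowered, so $x_i^n\ge0$ for these cells.

Fix $k\ge n$. The cells $j_1,\dots,j_k$ are distinct except with probability at most $k^2/S$. When they are distinct, $L(n,k)\le L_n^*$. On all these events, lemma 4.1 gives an error of at least $1/4$ in every cell $i>\lceil S/2\rceil$. For $S\ge2$ there are at least $S/3$ such cells. Hence
$$P(e_k\ge1/12)\ge2^{-n-1}-k^2/S .$$
Taking the supremum over $S$ leaves a positive bound that does not depend on $k$. *Q.E.D.*

### 4.3 The classification

**Theorem 4** *Let Assumptions 1–3 hold.*

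*(i) For noise of tail index $q>1$, some nonincreasing Robbins–Monro sequence makes DOME converge uniformly if and only if $q=2$.*

*(ii) For noise of tail index $q>1$, some stepsize sequence makes DOME converge uniformly if and only if $q\ge2$.*

*(iii) Let the noise satisfy (17), and use the stepsizes (16). Then DOME is not uniformly consistent. If an independent Student variable with two degrees of freedom is added to every observation, then DOME converges uniformly.*

**Proof:** Parts (i) and (ii) combine theorems 1, 2 and 3. The first assertion of (iii) is a case of theorem 3. For the second, let $\chi$ be the Student variable. The sum $\xi+\chi$ is symmetric, and
$$\tfrac12P(|\chi|>t)\le P(|\xi+\chi|>t)\le P(|\xi|>t/2)+P(|\chi|>t/2).$$
It therefore has tail index $2$, and theorem 1 applies. *Q.E.D.*

## 5 Conclusions

We have determined, for uniform sampling and symmetric noise with power tails, when the convergence of DOME can be made uniform in the number of cells. With nonincreasing stepsizes that satisfy the conditions of Papadaki and Powell, this is possible only at tail index two, just outside their assumption of finite variance. At that index the noise is responsible for the result, since the same stepsizes fail when the observations are exact.

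Theorem 1 is qualitative, and we do not propose added noise as a practical method. We have not shown that the factor $\sqrt{\log(1/\alpha_k)}$ in (A) is the best possible. Theorem 3 uses the monotonicity of the stepsizes, and we leave open whether a Robbins–Monro sequence that is not monotone can give uniform convergence when $q>2$.

## References

Aldous, D. & Diaconis, P. (1995), 'Hammersley's interacting particle process and longest increasing subsequences', *Probability Theory and Related Fields* **103**, 199–213.

Baslingker, J., Spivak, D. & Virág, B. (2026), 'The shape function of last passage percolation up to constants', arXiv:2611.24319.

Dyson, F. J. (1962), 'A Brownian-motion model for the eigenvalues of a random matrix', *Journal of Mathematical Physics* **3**, 1191–1198.

Ganguly, S., Ginsburg, V. & Nam, K. (2024), 'Last passage percolation in hierarchical environments', arXiv:2411.08018.

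Hambly, B. & Martin, J. B. (2007), 'Heavy tails in last-passage percolation', *Probability Theory and Related Fields* **137**, 227–275.

Hammersley, J. M. (1972), A few seedlings of research, *in* 'Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability', Vol. 1, pp. 345–394.

Jiang, D. R. & Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**(6), 1489–1511.

Kunnumkal, S. & Topaloglu, H. (2010), 'A stochastic approximation method with max-norm projections and its applications to the Q-learning algorithm', *ACM Transactions on Modeling and Computer Simulation* **20**(3), 1–26.

Martin, J. B. (2002), 'Linear growth for greedy lattice animals', *Stochastic Processes and their Applications* **98**, 43–66.

Papadaki, K. P. & Powell, W. B. (2003), 'A discrete on-line monotone estimation algorithm', Working Paper LSEOR 03.73, London School of Economics.

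Powell, W. B., Ruszczyński, A. & Topaloglu, H. (2004), 'Learning algorithms for separable approximations of discrete stochastic optimization problems', *Mathematics of Operations Research* **29**(4), 814–836.

Robbins, H. & Monro, S. (1951), 'A stochastic approximation method', *Annals of Mathematical Statistics* **22**, 400–407.

Robbins, H. & Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications, *in* J. S. Rustagi, ed., 'Optimizing Methods in Statistics', Academic Press, pp. 233–257.

Topaloglu, H. & Powell, W. B. (2003), 'An algorithm for approximating piecewise linear concave functions from sample gradients', *Operations Research Letters* **31**(1), 66–76.
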